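# On the weakest first-order constraint qualification for second-order conditions in disjunctive programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mehlitz introduced a linear independence constraint qualification (MPDC-LICQ) for mathematical programs with disjunctive constraints. Under it, each local minimizer has a strongly stationary multiplier whose Lagrangian Hessian is nonnegative on the whole critical cone, and the second-order sufficient condition isolates strongly stationary points. We obtain both conclusions under a strictly weaker condition and prove that no condition on the constraint Jacobian can be weaker. For standard, complementarity-, switching-, and cardinality-constrained programs, our condition is necessary for the first conclusion alone. For complementarity constraints whose active gradients have rank at most $n-2$, it admits precisely linear independence or a single linear dependence with an explicit sign pattern.

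**MSC:** 90C30, 90C33, 90C46

## 1 Introduction

A *mathematical program with disjunctive constraints* has the form

$$
f(x)\to\min,\qquad F(x)\in D. \tag{MPDC}
$$

Here $f\colon\mathbb R^n\to\mathbb R$ and $F\colon\mathbb R^n\to\mathbb R^m$ are of class $C^2$, and $D$ is a finite union of convex polyhedra. The feasible set is denoted by $X$. Standard nonlinear programs (NLPs) and programs with complementarity (MPCCs), vanishing, switching (MPSCs), or cardinality constraints (CCMPs) are of this type.

Extending MPCC results from [12, 16], Mehlitz [14, Theorems 3.8, 4.2, 4.5] proved that MPDC-LICQ at $\bar x\in X$ has two consequences.

- If $\bar x$ is a local minimizer, then it is strongly stationary, and one multiplier makes the Lagrangian Hessian nonnegative on the whole critical cone.
- If $\bar x$ is strongly stationary and satisfies the second-order sufficient condition, then it is an isolated strongly stationary point.

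In both cases the multiplier is unique. Whether a certain relaxation of MPDC-LICQ still gives these results was left open in [14, Section 3].

Second-order necessary conditions are known under directional metric subregularity or directional nondegeneracy [6, 9, 10], but their multipliers may depend on the direction and need not be strongly stationary. For NLPs, the Mangasarian–Fromovitz condition (MFCQ) does not guarantee that one multiplier serves all directions [2, 3]. Baccari and Trad [4] showed that it does if the multipliers form a segment and the critical cone is the sum of a subspace and a ray. Other sufficient conditions use Hessians [13] or ranks of gradients at nearby points; see [12] and, most recently, [1]. Conditions for strong stationarity alone are given in [5, 8, 15, 17].

We call a constraint qualification *first-order* if, like MPDC-LICQ, it depends only on $D$, $F(\bar x)$, and $\nabla F(\bar x)$. Our main result, Theorem 4.8, identifies the weakest first-order condition with the two consequences above, both with and without uniqueness of the multiplier. The question is modeled on the characterization of Guignard's condition by Gould and Tolle [11], except that we also let the higher-order terms of the constraints vary. Constant rank conditions use more information and are not comparable with ours. To our knowledge, the necessity part is new even for NLPs, and the sufficiency part is new even for MPCCs.

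Section 2 collects notation and known facts. Section 3 introduces the constraint qualification and compares it with earlier ones. Section 4 proves its sufficiency and necessity. Section 5 sharpens the result for NLPs, MPCCs, MPSCs, and CCMPs, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Basic notation

We write $x\cdot y$ and $\|x\|$ for the Euclidean inner product and norm, $e_i$ for the unit vectors, and $C^\circ$ and $C^\perp$ for the polar cone and the annihilator of a set $C$. The tangent, Fréchet normal, and limiting normal cones to $C$ at $y$ are $\mathcal T_C(y)$, $\widehat{\mathcal N}_C(y)$, and $\mathcal N_C(y)$. They are empty if $y\notin C$.

A point $\bar x\in X$ is fixed throughout. After translations, we assume $\bar x=0$ and $F(\bar x)=0$. Put

$$
A:=\nabla F(\bar x),\qquad K:=\mathcal T_D(F(\bar x)),\qquad \mathcal L:=\{d\mid Ad\in K\}.
$$

The Lagrangian is $L(x,\lambda):=f(x)+\lambda\cdot F(x)$. A point $x\in X$ is *strongly stationary* (S-stationary) if

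$$
S(x):=\{\lambda\in\widehat{\mathcal N}_D(F(x))\mid \nabla_xL(x,\lambda)=0\}
$$

is nonempty. It is *M-stationary* if the same holds with $\mathcal N_D$ in place of $\widehat{\mathcal N}_D$. The critical cone at $\bar x$ is $\mathcal C:=\{d\in\mathcal L\mid\nabla f(\bar x)\cdot d\le0\}$.

For $\lambda\in K^\circ$, define

$$
S_\lambda:=\{\mu\in K^\circ\mid A^\top\mu=A^\top\lambda\},\qquad
\mathcal C_\lambda:=\{d\in\mathcal L\mid\lambda\cdot Ad=0\}.
$$

If $\lambda\in S(\bar x)$, then $S(\bar x)=S_\lambda$. In that case also $\mathcal C=\mathcal C_\lambda$, because $\nabla f(\bar x)\cdot d=-\lambda\cdot Ad\ge0$ on $\mathcal L$.

### 2.2 Variational analysis

The set $K$ is a finite union of convex polyhedral cones $K_i$, and it coincides with $D$ near the origin.

**Lemma 2.1.** *Let $y\in K$.*

(a) *The cone $\mathcal T_K(y)$ is a finite union of convex polyhedral cones and coincides with $K-y$ near the origin.*

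(b) *The cone $\operatorname{conv}K=\sum_iK_i$ is polyhedral, and $\{d\mid Ad\in\operatorname{conv}K\}^\circ=A^\top K^\circ$.*

(c) *We have*
$$
\widehat{\mathcal N}_K(y)=\bigcap_{i:\,y\in K_i}K_i^\circ\cap\{y\}^\perp,\qquad
\mathcal N_K(y)\subset\bigcup_{i:\,y\in K_i}K_i^\circ\cap\{y\}^\perp .
$$
*Only finitely many sets $K_i^\circ\cap\{y\}^\perp$ with $y\in K_i$ occur.*

(d) *For $\mu\in\mathcal N_K(y)$, there are $y_k\in K$ with $y_k\to y$ and $\mu\in\widehat{\mathcal N}_K(y_k)$ for all $k$.*

*Proof.* For (a) and the formulas in (c), see [14, Section 2.2]. The sets in (c) are faces of the polyhedral cones $K_i^\circ$. Part (b) follows from Farkas' lemma. For (d), take $y_k\to y$ and $\mu_k\to\mu$ with $\mu_k\in\widehat{\mathcal N}_K(y_k)$. By (c), these closed cones are constant along a subsequence. ∎

Since $K$ is a cone, its tangent and normal cones at $y$ and $ty$ agree for $t>0$.

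The *metric subregularity constraint qualification* (MSCQ) requires $\operatorname{dist}(x,X)\le\kappa\operatorname{dist}(F(x),D)$ for some $\kappa>0$ and all $x$ near $\bar x$. It implies $\mathcal T_X(\bar x)=\mathcal L$. We use three published results.

**Proposition 2.2** (Gfrerer [9]; see [6, Proposition 2.11 and Section 2.4]). *If $\ker A^\top\cap\mathcal N_K(Ad)=\{0\}$ for all $d\in\mathcal L\setminus\{0\}$, then MSCQ holds.*

**Proposition 2.3** ([14, Theorem 4.3]). *Suppose that $\bar x$ is S-stationary and*

$$
\forall d\in\mathcal C\setminus\{0\}\ \ \exists\mu\in S(\bar x)\colon\quad d^\top\nabla^2_{xx}L(\bar x,\mu)d>0. \tag{SOSC}
$$

*Then quadratic growth holds: $f(x)\ge f(\bar x)+c\|x-\bar x\|^2$ for some $c>0$ and all $x\in X$ near $\bar x$.*

**Lemma 2.4** (Yuan [18]). *If the maximum of two quadratic forms is nonnegative on a subspace, then so is some convex combination of them.*

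## 3 A relaxation of the linear independence constraint qualification

A quadratic form does not distinguish $d$ from $-d$. We therefore set

$$
\mathcal T(d):=\mathcal T_K(Ad)\cup\mathcal T_K(-Ad).
$$

**Definition 3.1.** The *single multiplier constraint qualification* (MPDC-SMCQ) holds at $\bar x$ if (Q1) and (Q2) hold, and (Q3) and (Q4) hold for every $\lambda\in K^\circ$.

- **(Q1)** $\ker A^\top\cap\mathcal N_K(Ad)=\{0\}$ for all $d\in\mathcal L\setminus\{0\}$.
- **(Q2)** $\operatorname{conv}\mathcal L=\{d\mid Ad\in\operatorname{conv}K\}$.
- **(Q3)** For all $d\in\mathcal C_\lambda\setminus\{0\}$ and $w\in\operatorname{conv}K$, there is $w'\in\mathcal T(d)\cap(w+\operatorname{im}A)$ with $\lambda\cdot w'\ge\lambda\cdot w$.
- **(Q4)** $S_\lambda$ is a singleton, or $\mathcal C_\lambda$ lies in a line, or $\dim S_\lambda=1$ and $\mathcal C_\lambda\cup(-\mathcal C_\lambda)$ is a subspace.

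Only $A$ and $K$ enter this definition. Condition (Q1) is Gfrerer's first-order sufficient condition for metric subregularity, and (Q2) is a primal form of the intersection property from [8]. Condition (Q3) allows the second-order subproblem to be convexified without changing its value. The last alternative in (Q4) is modeled on [4].

Uniqueness of multipliers will be governed by

$$
\ker A^\top\cap\operatorname{span}K^\circ=\{0\}. \tag{U}
$$

This condition makes every $S_\lambda$ a singleton, so it implies (Q4).

**Lemma 3.2.** *Suppose a subspace $W$ satisfies $K+W\subset K$ and $\operatorname{im}A+W=\mathbb R^m$. Then MPDC-SMCQ and* (U) *hold.*

*Proof.* For every $y\in K$, we have $W\subset\mathcal T_K(y)$. Hence all normal cones to $K$, including $K^\circ$, lie in $W^\perp$. Since $\ker A^\top\cap W^\perp=\{0\}$, we obtain (Q1), (U), and (Q4).

The inclusion $\subset$ in (Q2) always holds. Conversely, let $Ad=\sum_iy_i$ with $y_i\in K$, and write $y_i=Ad_i+\ell_i$ with $\ell_i\in W$. Then every $d_i$ lies in $\mathcal L$, and so does $d-\sum_id_i$. Thus $d\in\operatorname{conv}\mathcal L$.

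For (Q3), choose $w'\in W\cap(w+\operatorname{im}A)$. Then $w'\in\mathcal T(d)$ and $\lambda\cdot w'=0\ge\lambda\cdot w$. ∎

MPDC-LICQ is the hypothesis of Lemma 3.2 with $W=\bigcap_i(K_i\cap(-K_i))$, where the $K_i$ are the tangent cones to the active polyhedra [14, Lemmas 3.3, 3.5]. The question left open in [14] concerns larger subspaces $W$. Lemma 3.2 and Theorem 4.8 answer it affirmatively.

**Remark 3.3.** Directional nondegeneracy [6, 10] requires $\ker A^\top\cap\operatorname{span}\mathcal N_K(Ad)=\{0\}$. If it holds for all $d\in\mathcal L\setminus\{0\}$, then (Q1), (Q3), and (Q4) hold. Indeed, (Q1) is immediate. For $d\in\mathcal C_\lambda\setminus\{0\}$, we have $S_\lambda\subset K^\circ\cap\{Ad\}^\perp\subset\mathcal N_K(Ad)$, so $S_\lambda$ is a singleton. Condition (Q3) follows as above with $W=\mathcal N_K(Ad)^\perp$, which lies in $\mathcal T_K(Ad)$ by [6, Propositions 2.6, 2.11].

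Example 5.3 satisfies MPDC-SMCQ although directional nondegeneracy fails in every critical direction.

## 4 Second-order optimality conditions and MPDC-SMCQ

### 4.1 Sufficiency

**Theorem 4.1.** *Let $\bar x$ be a local minimizer at which MSCQ holds.*

(a) *If* (Q2) *holds, then $\bar x$ is S-stationary.*

(b) *If* (Q3) *holds for some $\lambda\in S(\bar x)$, then for each $d\in\mathcal C$ there is $\mu\in S(\bar x)$ with $d^\top\nabla^2_{xx}L(\bar x,\mu)d\ge0$.*

(c) *If* (Q3) *and* (Q4) *hold for some $\lambda\in S(\bar x)$, then*

$$
\exists\mu\in S(\bar x)\ \ \forall d\in\mathcal C\colon\quad d^\top\nabla^2_{xx}L(\bar x,\mu)d\ge0. \tag{SONC}
$$

*In particular,* (SONC) *holds at every local minimizer satisfying MPDC-SMCQ.*

*Proof.* (a) By Lemma 2.1(b), $-\nabla f(\bar x)\in\mathcal T_X(\bar x)^\circ=\mathcal L^\circ=A^\top K^\circ$.

(b) Fix $d\in\mathcal C\setminus\{0\}$, and put $b:=\nabla^2F(\bar x)[d,d]$ and $c:=d^\top\nabla^2f(\bar x)d$. Consider the linear program

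$$
\inf\{\nabla f(\bar x)\cdot u\mid Au+b\in\operatorname{conv}K\}. \tag{1}
$$

Let $u$ be feasible for (1). Since $\nabla f(\bar x)=-A^\top\lambda$, condition (Q3) with $w=Au+b$ gives $u'$ and $\sigma\in\{-1,1\}$ such that

$$
w':=Au'+b\in\mathcal T_K(\sigma Ad),\qquad \nabla f(\bar x)\cdot u'\le\nabla f(\bar x)\cdot u.
$$

The arc $x(t):=\sigma td+\frac12t^2u'$ satisfies

$$
F(x(t))=t\left(\sigma Ad+\tfrac12tw'\right)+o(t^2).
$$

By Lemma 2.1(a), the first term lies in $D$ for small $t>0$. MSCQ thus provides feasible points $\tilde x(t)=x(t)+o(t^2)$. Since $\nabla f(\bar x)\cdot d=0$, local minimality gives

$$
0\le f(\tilde x(t))-f(\bar x)=\tfrac12t^2\left(\nabla f(\bar x)\cdot u'+c\right)+o(t^2).
$$

So the value of (1), possibly $+\infty$, is at least $-c$.

The dual of (1) is $\sup\{\mu\cdot b\mid\mu\in S(\bar x)\}$. It is feasible, so the two values agree, and the supremum is attained if it is finite. In either case, some $\mu\in S(\bar x)$ satisfies $c+\mu\cdot b\ge0$.

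(c) Under the first two alternatives of (Q4), the claim follows directly from (b). Under the third, $S(\bar x)$ is a segment, a half-line, or a line.

If it is a segment, (b) shows that the maximum of the Hessian forms at its endpoints is nonnegative on the subspace $\mathcal C\cup(-\mathcal C)$. Lemma 2.4 gives (SONC).

Otherwise, let $\nu$ be a recession direction of $S(\bar x)$, so that $\nu\in K^\circ\cap\ker A^\top$. For $d\in\mathcal C\subset\mathcal T_X(\bar x)$, choose $t_k\downarrow0$ and $d_k\to d$ with $t_kd_k\in X$. Then

$$
0\ge\nu\cdot F(t_kd_k)=\tfrac12t_k^2\,\nu\cdot\nabla^2F(\bar x)[d,d]+o(t_k^2).
$$

Hence $\mu\mapsto d^\top\nabla^2_{xx}L(\bar x,\mu)d$ is nonincreasing along $\nu$ for every $d\in\mathcal C$. By (b), the endpoint of the half-line, or any point of the line, satisfies (SONC).

The final assertion follows from (a), (c), and Proposition 2.2. ∎

Isolatedness needs only (Q1). The next proof adapts [12, Theorem 4.1] and [14, Theorem 4.5]. For NLPs under MFCQ, the statement is due to Anitescu [2].

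**Proposition 4.2.** *If* (Q1) *and quadratic growth hold at $\bar x$, then some neighborhood of $\bar x$ contains no other M-stationary point.*

*Proof.* Suppose that $x_k\to0$, $x_k\ne0$, $\lambda_k\in\mathcal N_K(F(x_k))$, and $\nabla_xL(x_k,\lambda_k)=0$. Put $t_k:=\|x_k\|$. We may assume $x_k/t_k\to d\in\mathcal L\setminus\{0\}$.

We have $\lambda_k\in\mathcal N_K(F(x_k)/t_k)$ and $F(x_k)/t_k\to Ad$. If $\|\lambda_k\|\to\infty$ along a subsequence, then a cluster point of $\lambda_k/\|\lambda_k\|$ along it violates (Q1). So we may assume $\lambda_k\to\lambda$, and then $\nabla_xL(0,\lambda)=0$.

By Lemma 2.1(c), along a further subsequence all $\lambda_k$ lie in one closed cone which is orthogonal to every $F(x_k)$. Thus $\lambda_k\cdot F(x_k)=\lambda\cdot F(x_k)=0$. With $q:=d^\top\nabla^2_{xx}L(0,\lambda)d$, Taylor expansions at $0$ and at $x_k$ give

$$
\begin{aligned}
f(x_k)-f(0)&=L(x_k,\lambda)-L(0,\lambda)=\tfrac12t_k^2q+o(t_k^2),\\
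f(0)-f(x_k)&=L(0,\lambda_k)-L(x_k,\lambda_k)=\tfrac12t_k^2q+o(t_k^2).
\end{aligned}
$$

Adding yields $q=0$. The first line then contradicts quadratic growth. ∎

### 4.2 Necessity

**Definition 4.3.** A *companion problem* is a problem (MPDC) with the same set $D$ and with $C^2$ data $\tilde f,\tilde F$ satisfying $\tilde F(\bar x)=F(\bar x)$ and $\nabla\tilde F(\bar x)=A$. We consider two properties.

- **(SO)** Every companion problem with local minimizer $\bar x$ satisfies (SONC).
- **(IS)** In every companion problem where $\bar x$ is S-stationary and satisfies (SOSC), it is an isolated S-stationary point.

A first-order constraint qualification holds for all companion problems or for none. So if it guarantees (SONC) at local minimizers, it implies (SO), and likewise for (IS).

**Lemma 4.4.** *Property* (SO) *implies* (Q2) *and*

$$
\mathcal L=\{0\}\quad\text{or}\quad K^\circ\cap\ker A^\top=\{0\}. \tag{Q0}
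$$

*Proof.* For $v\in\mathcal L^\circ$, the origin is a local minimizer for $\tilde f(x)=-v\cdot x$ and $\tilde F(x)=Ax$. Hence $\mathcal L^\circ\subset A^\top K^\circ$. The cone $\operatorname{conv}\mathcal L$ is polyhedral, so taking polars gives the nontrivial inclusion in (Q2).

Now let $0\ne\nu\in K^\circ\cap\ker A^\top$ and $\tilde F(x):=Ax+\|x\|^2\nu$. Since $\nu\cdot\tilde F(x)>0$ for $x\ne0$, the origin is an isolated feasible point. It therefore locally minimizes every linear function. Thus $A^\top K^\circ=\mathbb R^n$, which forces $\mathcal L=\{0\}$. ∎

**Lemma 4.5.** *If* (Q3) *fails for $\lambda\in K^\circ$, then some companion problem with $\nabla\tilde f(\bar x)=-A^\top\lambda$ has local minimizer $\bar x$ and violates* (SONC).

*Proof.* Let $d$ and $w$ witness the failure, with $\|d\|=1$. The set $\mathcal T(d)\cap(w+\operatorname{im}A)$ is a finite, possibly empty, union of polyhedra. A linear function bounded above on a nonempty polyhedron attains its maximum. Hence there is $\delta>0$ with

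$$
\lambda\cdot w'\le\lambda\cdot w-2\delta\qquad\forall w'\in\mathcal T(d)\cap(w+\operatorname{im}A). \tag{2}
$$

By Lemma 2.1(a) and closedness of $K$, there is $\varepsilon>0$ such that, for $\sigma=\pm1$,

$$
y\in K,\quad\|y-\sigma Ad\|\le\varepsilon\quad\Longrightarrow\quad y-\sigma Ad\in\mathcal T(d). \tag{3}
$$

Choose $\rho>0$ with $\rho\|A\|\le\varepsilon/2$, and then $R>0$ with $2R\rho^2\ge\delta-\lambda\cdot w$. Write $x=sd+z$ with $z\perp d$, and define

$$
\tilde F(x):=Ax+\tfrac12s^2w,\qquad
\tilde f(x):=-\lambda\cdot Ax-\tfrac12\delta s^2+R\|z\|^2.
$$

Let $x$ be feasible and close to $0$. We show that $\tilde f(x)\ge0$.

If $\|z\|\ge\rho|s|$, then $\lambda\cdot\tilde F(x)\le0$ gives

$$
\tilde f(x)\ge\tfrac12s^2(\lambda\cdot w-\delta)+R\rho^2s^2\ge0.
$$

If $\|z\|<\rho|s|$, then (3) applies to $y=\tilde F(x)/|s|$ and $\sigma=\operatorname{sgn}s$. Multiplying by $2/|s|$, we get $w+2Az/s^2\in\mathcal T(d)$. By (2) and $\lambda\cdot Ad=0$, it follows that $\lambda\cdot Ax=\lambda\cdot Az\le-\delta s^2$. So $\tilde f(x)\ge0$ again.

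Thus $0$ is a local minimizer, with multiplier set $S_\lambda$ and critical direction $d$. For every $\mu\in S_\lambda$, the Lagrangian Hessian form at $d$ equals $-\delta+\mu\cdot w\le-\delta$. ∎

The next construction uses the mechanism of the counterexamples in [2, 3], with the first-order data prescribed.

**Lemma 4.6.** *If* (Q4) *fails for $\lambda\in K^\circ$, then the conclusion of Lemma 4.5 holds as well.*

*Proof.* The set $Z:=\mathcal C_\lambda\cup(-\mathcal C_\lambda)$ is closed and contains all real multiples of its elements. It does not lie in a line, and $\dim S_\lambda\ge1$. We choose $d_1,d_2\in Z$ and affine functions $\tau_1,\tau_2\colon\mathbb R^m\to\mathbb R$ as follows.

*Case 1: $Z$ is not a subspace.* Choose $d_1,d_2\in Z$ with $d_1+d_2\notin Z$. These vectors are linearly independent. Choose $\tau_1$ with $\tau_1(S_\lambda)\supset[-1,1]$, and put $\tau_2:=0$ and $\gamma:=0$.

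*Case 2: $Z$ is a subspace.* Then $\dim S_\lambda\ge2$. Choose any linearly independent $d_1,d_2\in Z$. Choose $\tau_1,\tau_2$ with $(\tau_1,\tau_2)(S_\lambda)\supset[-1,1]^2$, and put $\gamma:=1$.

Write $x=\xi d_1+\eta d_2+z$ with $z\perp d_1,d_2$, and set

$$
q(x):=-\xi^2-\eta^2-4\xi\eta,\qquad p(x):=|\xi^2-\eta^2|+\gamma|\xi\eta|+\|z\|^2.
$$

In Case 2, $p$ has no zero in $Z\setminus\{0\}$. In Case 1, any such zero has $z=0$ and $\xi=-\eta\ne0$, because $d_1+d_2\notin Z$. There $q=2\xi^2>0$. By compactness of the unit sphere, there is thus $R>0$ with $q+Rp>0$ on $Z\setminus\{0\}$.

Define the quadratic forms

$$
q_\mu(x):=q(x)+R\left(\tau_1(\mu)(\xi^2-\eta^2)+\tau_2(\mu)\xi\eta+\|z\|^2\right).
$$

They depend affinely on $\mu$, so $q_\mu(x)=q_0(x)+\mu\cdot r(x)$ for a vector $r$ of quadratic forms. Put

$$
\tilde f(x):=-\lambda\cdot Ax+\tfrac12q_0(x),\qquad \tilde F(x):=Ax+\tfrac12r(x).
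$$

This problem has multiplier set $S_\lambda$, critical cone $\mathcal C_\lambda$, and Lagrangian Hessian forms $q_\mu$.

For each $x$, some $\mu\in S_\lambda$ satisfies $q_\mu(x)=q(x)+Rp(x)$. Hence (SOSC) holds, and $0$ is a local minimizer by Proposition 2.3. However, $q_\mu(d_1)+q_\mu(d_2)=-2$ for every $\mu$. Since $d_i$ or $-d_i$ is critical for $i=1,2$, condition (SONC) fails. ∎

**Lemma 4.7.** *Property* (IS) *implies* (Q1).

*Proof.* Suppose that $d\in\mathcal L$ and $\mu\in\ker A^\top\cap\mathcal N_K(Ad)$ are unit vectors. Put $t_k:=4^{-k}$ and $x_k:=t_kd$. By Lemma 2.1(d), there are $y_k\in K$ with $\mu\in\widehat{\mathcal N}_K(y_k)$ and $\|y_k-Ad\|\le t_k^k$.

Let $\chi\in C^\infty(\mathbb R^n)$ equal $1$ near $0$ and vanish outside the ball of radius $1/2$. Define $\tilde f(x):=\frac12\|x\|^2$ and

$$
\tilde F(x):=Ax+\sum_{k\ge1}\chi\Big(\frac{x-x_k}{t_k}\Big)\Big[t_k(y_k-Ad)-t_k^k\big(d\cdot(x-x_k)\big)\mu\Big].
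$$

The summands are supported in the disjoint shells $t_k/2\le\|x\|\le3t_k/2$. For each fixed $j$, the derivatives of order $j$ of the $k$-th summand are $O(t_k^{k+1-j})$. Hence the sum is of class $C^\infty$ and vanishes at $0$ together with all its derivatives.

We have thus defined a companion problem, and the origin satisfies (SOSC) with multiplier $0$. On the other hand,

$$
\tilde F(x_k)=t_ky_k,\qquad\nabla\tilde F(x_k)^\top\mu=-t_k^kd,\qquad\nabla\tilde f(x_k)=t_kd.
$$

So for large $k$, the point $x_k$ is S-stationary with multiplier $t_k^{1-k}\mu$. This contradicts (IS). ∎

We can now state the main result.

**Theorem 4.8.**

(a) *Properties* (SO) *and* (IS) *both hold if and only if MPDC-SMCQ holds. More precisely,* (IS) *is equivalent to* (Q1), *and* (SO) *alone implies* (Q2)–(Q4).

(b) *Properties* (SO) *and* (IS) *hold, with at most one S-stationary multiplier at $\bar x$ in every companion problem, if and only if* (Q1)–(Q3) *and* (U) *hold.*

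(c) *If $D$ is convex, then* (SO), *MPDC-SMCQ, and the conjunction of* (Q0) *and* (Q4) *are equivalent.*

*Proof.* (a) Sufficiency follows from Theorem 4.1 and Propositions 2.3 and 4.2. Necessity follows from Lemmas 4.4–4.7.

(b) Condition (U) gives uniqueness and (Q4). If (U) fails, then, since $\operatorname{span}K^\circ=K^\circ-K^\circ$, there are distinct $\lambda_1,\lambda_2\in K^\circ$ with $A^\top\lambda_1=A^\top\lambda_2$. Both are multipliers at the local minimizer $0$ for $\tilde f(x)=-\lambda_1\cdot Ax$ and $\tilde F(x)=Ax$. The claim now follows from (a).

(c) For convex $K$, condition (Q2) is trivial, and (Q3) holds with $w'=w$. Moreover, $\mathcal N_K(y)\subset K^\circ$, so (Q0) implies (Q1). Now apply (a) and Lemma 4.4. ∎

**Remark 4.9.** Lemmas 4.5 and 4.6 also prescribe the gradient of the objective. Suppose that (Q1) holds and $\lambda\in S(\bar x)$. Then (Q3) and (Q4) for this one $\lambda$ are necessary and sufficient for local minimality to imply (SONC) in all companion problems with $\nabla\tilde f(\bar x)=\nabla f(\bar x)$. For NLPs under MFCQ, this is a converse of [4]: first derivatives guarantee (SONC) only in the three situations listed in (Q4).

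For general $D$, property (SO) alone does not imply (Q1).

**Example 4.10.** Let $n=2$, $Ad=(d_1,0,0)$, and

$$
D=\{y\in\mathbb R^3\mid\max(|y_2|,|y_3|)\le|y_1|\}\cup\mathbb R_+e_2.
$$

Since $e_3\in\ker A^\top\cap\mathcal N_K(0)$, condition (Q1) fails at $d=(0,1)$. In every companion problem, $td$ is feasible for small $|t|$ whenever $d_1\ne0$. If $0$ is a local minimizer, it follows that $\nabla\tilde f(0)=0$ and that $\nabla^2\tilde f(0)$ is positive semidefinite. So (SO) holds with multiplier $0$.

## 5 Consequences for special classes of disjunctive programs

We now show that the phenomenon of Example 4.10 does not occur for NLPs, MPCCs, MPSCs, or CCMPs.

We may change the signs of components of $F$. We may also delete a component in which $K$ has the factor $\mathbb R$: it does not restrict feasibility near $\bar x$, all normals vanish in it, and the corresponding entry of $w'$ in (Q3) is free. Neither operation affects (SO) or (Q0)–(Q4).

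In both subsections, $\mathcal I$ indexes the active components which are required to be nonnegative. For $d\in\mathcal L$, put

$$
J(d):=\{i\in\mathcal I\mid(Ad)_i>0\},\qquad
\Delta(d):=\{a\in\ker A^\top\mid a_i=0\ \ \forall i\in J(d)\}.
$$

Let $\pi_d$ be the orthogonal projection onto $\Delta(d)$. Then

$$
\ker\pi_d=\operatorname{im}A+\operatorname{span}\{e_i\mid i\in J(d)\}. \tag{4}
$$

### 5.1 Application to MPCCs and NLPs

Consider the constraints

$$
g(x)\le0,\qquad h(x)=0,\qquad 0\le G_j(x)\perp H_j(x)\ge0\quad(j=1,\dots,l).
$$

NLPs correspond to $l=0$. Let $\mathcal I$ index the active functions $-g_j$ and the functions $G_j,H_j$ with $G_j(\bar x)=H_j(\bar x)=0$. The two indices belonging to such a $j$ form a *pair*. Let $\mathcal E$ index the functions $h_j$ and the remaining functions $G_j,H_j$ which vanish at $\bar x$.

The rows of $A$ are the gradients of these functions, and MPCC-LICQ means $\ker A^\top=\{0\}$. We have

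$$
\operatorname{conv}K=\{y\mid y_{\mathcal E}=0,\ y_{\mathcal I}\ge0\},\qquad K^\circ=\{\lambda\mid\lambda_{\mathcal I}\le0\}.
$$

The cone $K$ consists of those $y\in\operatorname{conv}K$ whose support contains no pair.

**Theorem 5.1.** *For MPCCs, the following are equivalent.*

(i) *Property* (SO) *holds.*

(ii) *MPDC-SMCQ holds.*

(iii) *Conditions* (Q0), (Q2), *and* (Q4) *hold, and*

$$
\operatorname{sgn}a_i=\operatorname{sgn}a_{i'}\quad\text{for all } d\in\mathcal L\setminus\{0\},\ a\in\Delta(d),\text{ and pairs }\{i,i'\}. \tag{5}
$$

*Proof.* For a given $d\in\mathcal L\setminus\{0\}$, write $J:=J(d)$ and $p_i:=\pi_de_i$. Then $p_i=0$ for $i\in J$, and $a_i=a\cdot p_i$ for $a\in\Delta(d)$. So (5) holds at $d$ exactly if each pair satisfies $p_{i'}=\theta p_i$ for some $\theta>0$.

Since $K\cap(-K)=\{0\}$, we have $\mathcal T(d)=\mathcal T_K(Ad)$. This cone consists of all $w$ such that $w_{\mathcal E}=0$, $w_{\mathcal I\setminus J}\ge0$, and $J\cup\operatorname{supp}w$ contains no pair.

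(ii)⇒(i) is part of Theorem 4.8.

(i)⇒(iii). Lemmas 4.4–4.6 give (Q0) and (Q2)–(Q4). To prove (5), we first show:

(∗) If $M\subset\mathcal I\setminus J$ and the vectors $p_i$, $i\in M$, are linearly independent, then $M\cup J$ contains no pair.

Let $\lambda$ equal $-1$ on $\mathcal I\setminus(M\cup J)$ and $0$ elsewhere, and let $w:=\sum_{i\in M}e_i$. Then $d\in\mathcal C_\lambda$. The vector $w'$ from (Q3) satisfies $\lambda\cdot w'\ge0$, so it is supported in $M\cup J$. From $\pi_dw'=\pi_dw$, we get $w'_i=1$ for $i\in M$. As $w'\in\mathcal T(d)$, this proves (∗).

Now fix a pair $\{i,i'\}$. If $i\in J$, then $p_i=0$, and (∗) forces $p_{i'}=0$.

If the pair is disjoint from $J$, then $p_i$ and $p_{i'}$ are linearly dependent by (∗). Suppose they are not positive multiples of each other. After interchanging them if necessary, $p_{i'}\ne0$ and $p_i+\theta p_{i'}=0$ for some $\theta\ge0$. By (4), there is $v$ supported in $J$ such that, for small $t>0$,

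$$
\tilde y:=Ad+t(e_i+\theta e_{i'}+v)\in\operatorname{conv}K\cap\operatorname{im}A.
$$

By (Q2), $\tilde y$ is a sum of vectors in $K\cap\operatorname{im}A$. These are nonnegative, hence supported in $J\cup\{i,i'\}$. One of them has a positive $i$-th entry and therefore a zero $i'$-th entry. Applying $\pi_d$ to it gives $p_i=0$, and so $\theta=0$.

Thus $\tilde y=A\tilde d$ for some $\tilde d\in\mathcal L\setminus\{0\}$ with $J(\tilde d)=J\cup\{i\}$. Since $p_i=0$, we have $\Delta(\tilde d)=\Delta(d)$. The first case, applied to $\tilde d$, now yields $p_{i'}=0$. This contradiction proves (5).

(iii)⇒(ii). To prove (Q1), let $\mu\in\ker A^\top\cap\mathcal N_K(Ad)$. Then $\mu_J=0$, and $\mu_i\le0$ for each unpaired $i\in\mathcal I$. For each pair, either $\mu_i\mu_{i'}=0$ or both entries are negative. By (5), $\mu\in K^\circ$, and (Q0) gives $\mu=0$.

To prove (Q3), let $d\in\mathcal C_\lambda\setminus\{0\}$, so that $\lambda_J=0$, and let $w\in\operatorname{conv}K$. We modify $w$ pair by pair.

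- If a pair meets $J$, then $p_i=p_{i'}=0$. Replace $(w_i,w_{i'})$ by $(0,0)$.
- Otherwise, let $p_{i'}=\theta p_i$ with $\theta>0$. The point $(w_i,w_{i'})$ lies on the segment from $(w_i+\theta w_{i'},0)$ to $(0,w_i/\theta+w_{i'})$. Replace it by an endpoint at which $\lambda\cdot w$ is largest.

The result lies in $\mathcal T(d)$, the projection $\pi_dw$ is unchanged, and $\lambda\cdot w$ has not decreased. By (4), adding a vector supported in $J$ gives the required $w'$. ∎

**Corollary 5.2.** *Property* (SO) *holds under MPCC-LICQ. It also holds if $\ker A^\top$ is spanned by one vector $a$ such that*

- *$a_{\mathcal I}$ has a positive entry, a negative entry, and at most one zero entry;*
- *$a_ia_{i'}>0$ for every pair $\{i,i'\}$.*

*If $\operatorname{rank}A\le n-2$, then* (SO) *holds in no other case.*

*Proof.* MPCC-LICQ is covered by Lemma 3.2. In the second situation, (Q0) and (5) are immediate, and $\operatorname{im}A=\{a\}^\perp$.

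The cone $\operatorname{conv}K\cap\{a\}^\perp$ is generated by the vectors $e_i$ with $a_i=0$ and $e_i/a_i-e_j/a_j$ with $a_i>0>a_j$, where $i,j\in\mathcal I$. All of them lie in $K$. Since $\ker A\subset\mathcal L$, condition (Q2) follows.

Suppose $S_\lambda$ is not a singleton. Then $\dim S_\lambda=1$, and for each $i\in\mathcal I$ with $a_i\ne0$, some $\mu\in S_\lambda$ has $\mu_i<0$. For $d\in\mathcal C_\lambda$, the identity $\mu\cdot Ad=0$ forces $(Ad)_i=0$. Hence $\mathcal C_\lambda$ is either $\ker A$ or $\{d\mid Ad\in\mathbb R_+e_{i_0}\}$, where $a_{i_0}$ is the zero entry. This proves (Q4), and Theorem 5.1 gives (SO).

Conversely, assume (SO) and $\dim\ker A\ge2$. Every $\mathcal C_\lambda$ contains $\ker A$, so none lies in a line. For an interior point $\lambda$ of $K^\circ$, condition (Q4) gives $\dim\ker A^\top=\dim S_\lambda\le1$.

Suppose $\ker A^\top$ is spanned by $a\ne0$. By (Q0), $a_{\mathcal I}$ has entries of both signs. Let $\lambda_i:=-1$ for $i\in\mathcal I$ with $a_i\ne0$, and $\lambda_i:=0$ otherwise. Then $\lambda+ta\in S_\lambda$ for small $|t|$, so $\mathcal C_\lambda\cup(-\mathcal C_\lambda)$ is a subspace by (Q4).

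If $a_i=a_j=0$ for distinct $i,j\in\mathcal I$, then $e_i,e_j\in A\mathcal C_\lambda$. This would give $e_i-e_j\in K\cup(-K)$, which is false. So $a_{\mathcal I}$ has at most one zero entry. Finally, (5) with $d\in\ker A\setminus\{0\}$ yields $a_ia_{i'}>0$ for each pair. ∎

**Example 5.3.** Let $n=5$ and $\varphi(x):=x_4^2-x_5^2$. Consider two complementarity constraints with

$$
G_1=x_1,\qquad H_1=x_2,\qquad G_2=x_3,\qquad H_2=x_1+x_2-x_3+\varphi(x).
$$

At the origin, Corollary 5.2 applies with $a=(1,1,-1,-1)$. So MPDC-SMCQ holds, while MPDC-LICQ and (U) fail.

The origin minimizes $f:=\frac12(G_1+H_1+G_2+H_2)$. The multipliers are $\lambda_t=-(1-t,1-t,t,t)$ with $t\in[0,1]$, and the critical cone is $\{0\}^3\times\mathbb R^2$. Since $L(x,\lambda_t)=(\frac12-t)\varphi(x)$, only $\lambda_{1/2}$ satisfies (SONC).

Consequently, no condition which gives the second-order inequality for all multipliers can hold here. Directional nondegeneracy also fails at every critical $d$, because $Ad=0$ and $\operatorname{span}\mathcal N_K(0)=\mathbb R^4$.

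### 5.2 Application to MPSCs and CCMPs

Here the constraints $g(x)\le0$ and $h(x)=0$ are combined with $G_j(x)H_j(x)=0$ for $j=1,\dots,l$, or with a bound on the number of nonzero entries of $x$. Let $\mathcal I$ index the active functions $-g_j$. In both cases,

$$
K=\mathbb R_+^{\mathcal I}\times(U_1\cup\dots\cup U_s)
$$

with subspaces $U_j$ of equal dimension. We identify $U_j$ with $\{0\}\times U_j$ and put $U:=\sum_jU_j$. For $d\in\mathcal L$, let $B(d):=\{j\mid Ad\in\mathbb R_+^{\mathcal I}\times U_j\}$.

**Theorem 5.4.** *For MPSCs and CCMPs, the following are equivalent.*

(i) *Property* (SO) *holds.*

(ii) *MPDC-SMCQ holds.*

(iii) *Conditions* (Q0), (Q2), *and* (Q4) *hold, and*

$$
\Delta(d)\cap U_j^\perp\subset U^\perp\qquad\text{for all } d\in\mathcal L\setminus\{0\}\text{ and } j\in B(d). \tag{6}
$$

*Proof.* Fix $d\in\mathcal L\setminus\{0\}$, and write $J:=J(d)$, $\pi:=\pi_d$, and $V_j:=\operatorname{span}\{e_i\mid i\in J\}+U_j$. The inclusion in (6) is equivalent to $\pi U_j=\pi U$. If $-Ad\in K$, then $J=\varnothing$ and the tangent cones at $\pm Ad$ agree. So in all cases,

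$$
\mathcal T(d)=\{v\in\mathbb R^{\mathcal I}\mid v_{\mathcal I\setminus J}\ge0\}\times\bigcup_{j\in B(d)}U_j.
$$

(ii)⇒(i) is part of Theorem 4.8.

(i)⇒(iii). Again (Q0) and (Q2)–(Q4) hold. Let $\lambda$ equal $-1$ on $\mathcal I\setminus J$ and $0$ elsewhere. For $w\in U$, the vector $w'$ from (Q3) lies in some $V_k$ with $k\in B(d)$. Thus $\pi U=\bigcup_{k\in B(d)}\pi U_k$. A real vector space is not a finite union of proper subspaces, so

$$
\pi U=\pi U_k\quad\text{for some }k\in B(d). \tag{7}
$$

Now let $j\in B(d)$ be arbitrary. Choose $\tilde d\in A^{-1}(V_j)$ close to $d$ and outside every proper subspace of $A^{-1}(V_j)$ of the form $A^{-1}(V_j\cap V_k)$. Then $\tilde d\in\mathcal L\setminus\{0\}$ and $J(\tilde d)=J$. Applying (7) to $\tilde d$ gives an index $k$ with $\pi U_k=\pi U$ and $V_j\cap\operatorname{im}A\subset V_k\cap\operatorname{im}A$.

By (4), for every index $r$,

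$$
\dim(V_r\cap\operatorname{im}A)=\dim V_r+\operatorname{rank}A-\dim\ker\pi-\dim\pi U_r.
$$

Since $\dim V_j=\dim V_k$, we obtain $\dim\pi U_j\ge\dim\pi U_k$. Hence $\pi U_j=\pi U$.

(iii)⇒(ii). Let $\mu\in\ker A^\top\cap\mathcal N_K(Ad)$. By Lemma 2.1(c), we have $\mu_{\mathcal I}\le0$, $\mu_J=0$, and $\mu\perp U_j$ for some $j\in B(d)$. Then (6) gives $\mu\in K^\circ$, and (Q0) gives $\mu=0$. This is (Q1).

For (Q3), let $d\in\mathcal C_\lambda$ and $w=(v,u)\in\mathbb R_+^{\mathcal I}\times U$. Choose $j\in B(d)$ and $u'\in U_j$ with $\pi u'=\pi u$. By (4), adding a vector supported in $J$ to $(v,u')$ gives some $w'\in\mathcal T(d)\cap(w+\operatorname{im}A)$. Since $\lambda_J=0$ and $\lambda\perp U$, we have $\lambda\cdot w'=\lambda\cdot w$. ∎

## 6 Final remarks

MPDC-SMCQ is the weakest first-order constraint qualification which guarantees both the single-multiplier second-order necessary condition and the isolatedness result of [14]. Adding (U) gives the weakest one which also retains uniqueness of the multiplier.

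For NLPs, MPCCs, MPSCs, and CCMPs, MPDC-SMCQ is already forced by the second-order necessary condition. For arbitrary $D$, that condition forces (Q0) and (Q2)–(Q4) but, by Example 4.10, not (Q1). We have not characterized (SO) alone in that generality, nor for vanishing constraints.

## References

[1] R. Andreani, G. Haeser, M. da Rosa, T. P. Silveira, Directional rank conditions and multiplier-independent second-order optimality in nonlinear programming, arXiv:2612.11373, 2026.

[2] M. Anitescu, Degenerate nonlinear programming with a quadratic growth condition, *SIAM J. Optim.* 10 (2000).

[3] A. V. Arutyunov, Perturbations of extremal problems with constraints and necessary optimality conditions, *J. Soviet Math.* 54 (1991).

[4] A. Baccari, A. Trad, On the classical necessary second-order optimality conditions in the presence of equality and inequality constraints, *SIAM J. Optim.* 15 (2005).

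[5] M. Benko, H. Gfrerer, On estimating the regular normal cone to constraint systems and stationarity conditions, *Optimization* 66 (2017).

[6] M. Benko, H. Gfrerer, J. J. Ye, J. Zhang, J. Zhou, Second-order optimality conditions for general nonconvex optimization problems and variational analysis of disjunctive systems, *SIAM J. Optim.* 33 (2023). Numbering as in arXiv:2203.10015.

[7] R. T. Rockafellar, R. J.-B. Wets, *Variational Analysis*, Springer, 1998 (for the cones used in Section 2).

[8] M. L. Flegel, C. Kanzow, J. V. Outrata, Optimality conditions for disjunctive programs with application to mathematical programs with equilibrium constraints, *Set-Valued Anal.* 15 (2007).

[9] H. Gfrerer, Optimality conditions for disjunctive programs based on generalized differentiation with application to mathematical programs with equilibrium constraints, *SIAM J. Optim.* 24 (2014).

[10] H. Gfrerer, J. J. Ye, J. Zhou, Second-order optimality conditions for nonconvex set-constrained optimization problems, *Math. Oper. Res.* 47 (2022).

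[11] F. J. Gould, J. W. Tolle, A necessary and sufficient qualification for constrained optimization, *SIAM J. Appl. Math.* 20 (1971).

[12] L. Guo, G.-H. Lin, J. J. Ye, Second-order optimality conditions for mathematical programs with equilibrium constraints, *J. Optim. Theory Appl.* 158 (2013).

[13] G. Haeser, An extension of Yuan's lemma and its applications in optimization, *J. Optim. Theory Appl.* 174 (2017).

[14] P. Mehlitz, On the linear independence constraint qualification in disjunctive programming, *Optimization* 69 (2020). Numbering as in arXiv:1902.01614.

[15] J.-S. Pang, M. Fukushima, Complementarity constraint qualifications and simplified B-stationarity conditions for mathematical programs with equilibrium constraints, *Comput. Optim. Appl.* 13 (1999).

[16] H. Scheel, S. Scholtes, Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity, *Math. Oper. Res.* 25 (2000).

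[17] J. J. Ye, Necessary and sufficient optimality conditions for mathematical programs with equilibrium constraints, *J. Math. Anal. Appl.* 307 (2005).

[18] Y. Yuan, On a subproblem of trust region algorithms for constrained optimization, *Math. Program.* 47 (1990).
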